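# The Regret of KL-Constrained Policy Iteration under Arbitrary Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Lazić et al. (2021) proved that exact TRPO, run with a fixed KL radius and a fixed phase length, has linear regret on a two-armed bandit. Their bound vanishes when the radius shrinks or the phases grow, so it leaves open whether tuning repairs the algorithm. We settle this question for the same algorithm. On every nontrivial bandit with positive rewards, every horizon-free schedule of radii and phase lengths has regret $T^{1-o(1)}$ along a sequence of horizons. On two-armed bandits with Gaussian or bounded rewards, the best constant parameters for a known horizon $T$ have worst-case regret $\Theta(T^{3/5}(\log T)^{2/5})$. On the same class, a schedule that both varies over time and depends on $T$ attains $\Theta(\sqrt T)$. Neither of the first two obstructions applies to KL-regularized updates that use the same reward estimates.

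## 1 Introduction

Approximate policy iteration (API) repeatedly estimates the value of each action under the current policy and shifts probability toward the actions that look best. Because the estimates are noisy, practical methods limit how far a single update can go. Mirror descent subtracts a KL penalty from the objective. TRPO (Schulman et al., 2015) instead maximizes the objective over a KL ball around the current policy.

Lazić, Hao, Abbasi-Yadkori, Schuurmans and Szepesvári (2021) showed that these choices are not interchangeable. Their main result concerns two Gaussian arms with means $\pm\Delta/2$ and variance $\sigma^2$. With radius $\eta$ and phase length $\tau$, the expected regret of TRPO is at least

$$\frac{\Delta}{2}\,\Phi\Big(-\frac{\sqrt\tau\,\Delta}{2\sigma}\Big)(1-e^{-\eta})(T-\tau),\tag{1}$$

where $\Phi$ is the standard Gaussian cdf. They contrast this with an $O(T^{3/4})$ guarantee for mirror descent. That guarantee, however, uses parameters chosen as functions of $T$, and with the same freedom (1) gives nothing. In fact, a simple schedule gives TRPO *bounded* regret on their instance (Proposition 2). This leads to the question studied here:

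> *How small can the regret of TRPO be made by choosing its radii and phase lengths?*

We show that without knowledge of the horizon, tuning cannot give any polynomial improvement over linear regret. The intuition is that the length of a constrained step does not depend on the strength of the evidence. Radii large enough to correct an early mistake at a polynomial rate also drive a run that keeps sampling a bad arm to the boundary of the simplex, faster than any polynomial. With positive probability, such a run never tries another arm.

When the horizon is known, we determine the optimal worst-case regret up to absolute constants, both for constant parameters and for general schedules. With constant parameters, the best-tuned constraint is polynomially worse than the best-tuned regularizer.

## 2 Preliminaries

A bandit instance has finitely many arms. Arm $a$ gives independent rewards with finite mean $r(a)$. The expected regret is

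$$R_T=\mathbb E\sum_{t=1}^T\big(\max_a r(a)-r(a_t)\big).$$

We use the protocol of Lazić et al. (2021, Section 4), but let the parameters vary between phases. A *schedule* is a deterministic sequence $(\eta_k,\tau_k)_{k\ge1}$ with $0<\eta_k<\infty$ and $\tau_k\in\{1,2,\dots\}$. The first policy $\pi_1$ is uniform. Phase $k$ draws $\tau_k$ actions independently from $\pi_k$. The estimate $\hat r_k(a)$ is the mean reward of arm $a$ in that phase, and is $0$ if the arm was not pulled. TRPO sets

$$\pi_{k+1}\in\arg\max_\pi\ \langle\pi,\hat r_k\rangle\quad\text{s.t.}\quad D_{\rm KL}(\pi_k\,\|\,\pi)\le\eta_k,\tag{2}$$

and keeps $\pi_k$ if $\hat r_k$ is constant. Mirror descent with step sizes $\alpha_k$ sets

$$\pi_{k+1}(a)\propto\pi_k(a)\exp(\alpha_k\hat r_k(a)).\tag{3}$$

Round $T$ may fall inside a phase.

Let $\mathcal G$ be the class of two-armed instances in which each reward distribution is either supported in $[-1,1]$, or Gaussian with mean in $[-1,1]$ and variance in $[0,1]$. A centered reward $Z$ of such an instance is 1-subgaussian and satisfies

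$$\mathbb EZ^2\le1,\qquad \mathbb E|Z|^3\le2\,\mathbb EZ^2.\tag{4}$$

With two arms, we label them so that $\Delta=r(1)-r(0)>0$, and write

$$q_k=\pi_k(0),\qquad p_k=1-q_k,\qquad\hat\Delta_k=\hat r_k(1)-\hat r_k(0).$$

Let $\mathrm{kl}$ denote the Bernoulli KL divergence. For $x\in(0,1)$, let $d_\eta(x)<x<u_\eta(x)$ be the two solutions $z$ of $\mathrm{kl}(x,z)=\eta$. Then (2) gives $q_{k+1}=d_{\eta_k}(q_k)$ if $\hat\Delta_k>0$, and $q_{k+1}=u_{\eta_k}(q_k)$ if $\hat\Delta_k<0$.

The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

## 3 Related work

### 3.1 Constrained policy updates

The closest earlier result is (1), which is Lemma 2 of Lazić et al. (2021). We know of no regret lower bound for (2) that covers all schedules and exceeds the generic bandit bounds.

Chung et al. (2021) showed that on-policy natural policy gradient can sample a suboptimal arm forever. Mei et al. (2021) developed this into the notion of a committal rate. They proved failure of natural and normalized policy gradient with a constant step size and positive rewards. They also showed that, without oracle information, convergence faster than $1/t$ entails failure with positive probability. Our proof of Theorem 1 uses the infinite-product argument of these two papers. The new ingredient is a comparison between two trajectories of (2), which shows that for TRPO even the rate $t^{-\varepsilon}$ entails failure, whatever the schedule.

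With two arms, (2) uses only the sign of $\hat\Delta_k$, so it resembles sign-based gradient descent (Bernstein et al., 2018; Safaryan and Richtárik, 2021). We take from that literature the idea of controlling the probability of a correct sign through the Berry–Esseen theorem.

### 3.2 Regularized policy updates

Guarantees for KL-regularized API were given by Abbasi-Yadkori et al. (2019) and Shani et al. (2020), among others. On their bandit, Lazić et al. (2021) state an $O(T^{3/4})$ bound for (3), and an $O(\sqrt T)$ bound if the estimates pool data from all phases. The rate $\sqrt T$ is also classical for importance-weighted estimates (Auer et al., 2002). Our comparison gives (2) and (3) the same per-phase empirical means.

Baudry et al. (2025) and Lattimore (2026) study how the regret of softmax policy gradient depends on its learning rate. Our upper bounds share their use of potential functions of the logits. Their updates scale with the observed reward, so their results do not apply to (2).

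## 4 Convergence and regret

All proofs are in the supplementary material.

### 4.1 Horizon-free schedules

The first result allows any number of arms and places no monotonicity or growth condition on the schedule.

**Theorem 1 (Every schedule fails).** *Fix a schedule and an instance. Suppose that some suboptimal arm $a^\circ$ has almost surely positive rewards or, more generally, that*

$$\prod_{k\ge1}\mathbb P\big(\text{the mean of }\tau_k\text{ rewards of }a^\circ\text{ is positive}\big)>0.\tag{5}$$

*Then TRPO satisfies*

$$\limsup_{T\to\infty}\frac{\log R_T}{\log T}=1.$$

*Moreover, $\liminf_T R_T/T>0$ in each of the following cases:*

1. *$\sum_k\sqrt{\eta_k}<\infty$;*
2. *$\inf_k k^2\eta_k>0$ and $\log\tau_k=O(k)$.*

The two cases together give linear regret for every power law $\eta_k\asymp k^{-\gamma}$, $\gamma\in\mathbb R$, even with exponentially growing phases. No reward noise is needed. Condition (5) also holds for a Gaussian arm with positive mean whenever $\tau_k/\log k\to\infty$. The proof applies unchanged if empirical means are replaced by importance-weighted estimates.

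The next statement shows that the instance behind (1) could not have been used in Theorem 1. It also shows that the general conclusion cannot be strengthened to linear regret.

**Proposition 2.**

*(a) For Gaussian arms with means $\pm\Delta/2$ and any variance $\sigma^2>0$, TRPO with $\eta_k=\tau_k=k$ has $\sup_TR_T<\infty$.*

*(b) There is a schedule for which TRPO has $R_T=o(T)$ on every instance in $\mathcal G$.*

### 4.2 Tuning to the horizon

We now return to constant parameters, as in (1), and let them depend on $T$.

**Theorem 3 (Best constant parameters).** *For all sufficiently large $T$, TRPO with $\eta_k\equiv\eta$ and $\tau_k\equiv\tau$ satisfies*

$$c\,T^{3/5}(\log T)^{2/5}\ \le\ \inf_{\eta,\tau}\ \sup_{\mathcal G}R_T\ \le\ C\,T^{3/5}(\log T)^{2/5}.$$

*The upper bound is attained by $\tau=\lceil(T/\log T)^{2/5}\rceil$ and $\eta=1/(\tau\log^2T)$. The lower bound uses only deterministic and unit-variance Gaussian rewards.*

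The rate balances three costs:

- Leaving the uniform policy takes about $1/\sqrt\eta$ phases, which costs $\tau/\sqrt\eta$.
- On some instances, TRPO pulls the bad arm at least a constant number of times per phase on average, which costs $T/\tau$.
- If $\Delta$ is a small multiple of $\sqrt{\eta/\tau}\log T$, a rare run of wrong signs can carry the policy to the wrong boundary, which costs $T\sqrt{\eta/\tau}\log T$.

A short initial sequence of large radii removes the first cost.

**Theorem 4 (Best schedule for a known horizon).** *For $T\ge2$, TRPO satisfies*

$$c\sqrt T\le\inf_{(\eta_k,\tau_k)}\ \sup_{\mathcal G}R_T\le C\sqrt T.$$

*The upper bound is attained as follows. Let $\tau_k\equiv\tau=\lceil\sqrt T\rceil$, $x_k=\frac12e^{-(k-1)/2}$ and $n=\min\{k:x_k\le1/\tau\}$. Take $\eta_k=\mathrm{kl}(x_k,x_{k+1})$ for $k<n$, and $\eta_k=1/\tau$ for $k\ge n$.*

By Theorems 1 and 3, a schedule with this guarantee must both depend on $T$ and vary with $k$.

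### 4.3 Comparison with regularization

**Proposition 5.** *Mirror descent (3) has the following guarantees.*

*(a) With $\alpha_k\equiv1$ and $\tau_k\equiv\lceil\sqrt T\rceil$, it has $\sup_{\mathcal G}R_T\le C\sqrt T$.*

*(b) With $\alpha_k=1/(2k)$ and $\tau_k=k$, it has $R_T\le CT^{1-\Delta/4}$ for all $T$ on every two-armed instance with rewards in $[0,1]$.*

Thus the reward estimator alone does not account for the lower bounds in Theorems 1 and 3.

## 5 Discussion

The gap between KL constraints and KL regularization survives tuning, and its size depends on what tuning is allowed. On two-armed instances with rewards in $(0,1]$, horizon-free mirror descent has polynomially sublinear regret and horizon-free TRPO never does. With the best constant parameters, the worst-case rates are $\sqrt T$ and $T^{3/5}(\log T)^{2/5}$. With time-varying parameters and a known horizon, the gap closes.

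The lower bounds concern the algorithm of Lazić et al. (2021), and they use its convention that an unpulled arm is estimated by zero. They do not cover learned baselines, estimates pooled over phases, or radii chosen from the data. The upper bounds are for two arms, and the corresponding rates for more arms and for MDPs are left open.

# Supplementary material

## A Properties of one update

Write $D_\eta(x)=\log(x/d_\eta(x))$.

**Lemma 6.** *Let $x\in(0,1)$, $\eta>0$, $d=d_\eta(x)$, $u=u_\eta(x)$ and $D=D_\eta(x)$.*

*(a) Both $d_\eta$ and $u_\eta$ are increasing, and $1-u_\eta(x)=d_\eta(1-x)$.*

*(b) We have $\eta/x\le D\le1+\eta/x$ and $D\ge\sqrt{2\eta(1-x)/x}$. The function $x\mapsto\sqrt x\,D_\eta(x)$ is nonincreasing.*

*(c) We have $\sqrt u-\sqrt x\le\sqrt\eta$ and $\sqrt x-\sqrt d\le\sqrt\eta$. If $x\le1/2$, then $\sqrt u-\sqrt x\ge\min(1,\sqrt\eta)/7$.*

*(d) We have $ud\le x^2e^{-\eta}$.*

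*(e) Let $h=\sqrt{2\eta/(x(1-x))}$. If $h\le1/4$, then the logits of $u$ and of $d$ each differ from the logit of $x$ by an amount in $[h-h^2,h+h^2]$.*

*Proof.* We use the identity $\mathrm{kl}(x,x')=\int_x^{x'}\frac{z-x}{z(1-z)}\,dz$.

(a) The function $\mathrm{kl}(x,z)$ increases in $x$ for $x>z$ and decreases in $x$ for $x<z$. Also $\mathrm{kl}(x,z)=\mathrm{kl}(1-x,1-z)$.

(b) Substituting $z=xe^{-t}$ gives

$$\eta=x\int_0^Dg_x(t)\,dt,\qquad g_x(t)=\frac{1-e^{-t}}{1-xe^{-t}}.$$

The three bounds on $D$ follow from $1-e^{-t}\le g_x(t)\le\min\{1,t/(1-x)\}$.

The function $g_x(t)$ increases in $x$. It vanishes at $t=0$ and is concave in $t$, because $g_x'(t)=(1-x)e^{-t}/(1-xe^{-t})^2$ decreases. Hence $g_x(\lambda t)\le\lambda g_x(t)$ for $\lambda\ge1$. For $x'\ge x$, take $\lambda=\sqrt{x'/x}$ and $D'=D_\eta(x')$. Then

$$x\int_0^{\lambda D'}g_x\le x\lambda^2\int_0^{D'}g_x\le x'\int_0^{D'}g_{x'}=\eta,$$

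so $D\ge\lambda D'$.

(c) The upper bounds follow from the Hellinger inequality $\mathrm{kl}(x,z)\ge(\sqrt x-\sqrt z)^2$. Now let $x\le1/2$. If $u\ge3/4$, then $\sqrt u-\sqrt x>1/7$. Otherwise,

$$\eta\le4\int_x^u\frac{z-x}{z}\,dz\le8\int_x^u\frac{\sqrt z-\sqrt x}{\sqrt z}\,dz=8(\sqrt u-\sqrt x)^2.$$

(d) Put $A=u-x$ and $B=x-d$. Implicit differentiation gives

$$\frac{\partial}{\partial\eta}\log\frac{x^2}{ud}=\frac{1-d}{B}-\frac{1-u}{A}=2+(1-x)\Big(\frac1B-\frac1A\Big)=1+\frac{(1-x)^2-(1-u)(1-d)}{AB}.$$

The logarithm tends to $0$ as $\eta\to0$, so it suffices to show that the derivative is at least $1$.

If $x\le1/2$, the integral identity gives $\mathrm{kl}(x,x+t)\le\mathrm{kl}(x,x-t)$ for $0<t<x$. Thus $A\ge B$ and the derivative is at least $2$. If $x>1/2$, apply the case just proved to $1-x$. By (a), it gives $(1-u)(1-d)\le(1-x)^2$, so the derivative is at least $1$.

(e) Regard $v=x(1-x)$ as a function of the logit $y$. Moving the logit by $\pm s$ produces divergence $\int_0^s(s-t)v(y\pm t)\,dt$. Since $|(\log v)'|\le1$, for $s\le1$ this lies between $\frac{vs^2}2(1-s/3)$ and $\frac{vs^2}2(1+s)$. It is therefore at most $\eta=vh^2/2$ at $s=h-h^2$, and at least $\eta$ at $s=h+h^2$. ∎

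**Lemma 7.** *There are absolute constants $c_0,M_0>0$ with the following property. Consider an instance in $\mathcal G$ and one phase of length $\tau$ in which arm $0$ has probability $q$. Let $m=\tau q(1-q)$.*

*(a) We have $\mathbb P(\hat\Delta\le0)\le C/(\Delta^2m)$.*

*(b) If $\Delta m\ge M_0$, then $\mathbb P(\hat\Delta>0)\ge\frac12+c_0\min(1,\Delta\sqrt m)$.*

*Proof.* Let $N$ be the smaller of the two pull counts. Both counts have mean at least $m$, so Chernoff's bound gives

$$\mathbb P(N<m/2)\le2e^{-m/8}.\tag{6}$$

Condition on counts with $N\ge m/2$. Then $\hat\Delta-\Delta$ is a sum of independent centered variables. By (4), its variance $V$ is at most $4/m$, and the third absolute moments of the summands add up to at most $4V/m$. Chebyshev's inequality, (6) and $\Delta\le2$ give (a).

For (b), take $M_0\ge40$. If $\sqrt V\le\Delta/2$, Chebyshev's inequality shows that $\hat\Delta>0$ with conditional probability at least $3/4$.

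Otherwise we use the Berry–Esseen theorem (Shevtsova, 2010). For independent centered $X_i$ with total variance $V$, it bounds the distance between $\Phi$ and the cdf of $\sum X_i/\sqrt V$ by $V^{-3/2}\sum\mathbb E|X_i|^3$, uniformly. Since $\Phi(z)\ge1/2+z/5$ on $[0,2]$, the conditional probability is at least

$$\frac12+\frac{\Delta/5-4/m}{\sqrt V}\ge\frac12+\frac{\Delta\sqrt m}{20}.$$

In both cases it is at least $\frac12+\frac1{20}\min(1,\Delta\sqrt m)$. Finally, $m\ge M_0/2$ and $\min(1,\Delta\sqrt m)\ge m^{-1/2}$. For large $M_0$, the bound in (6) is at most $m^{-1/2}/40$. This proves (b) with $c_0=1/40$. ∎

## B Proof of Theorem 1

In this section, constants may depend on the instance and the schedule. Let $q_k$ be the total probability of the suboptimal arms. By the data-processing inequality, every update satisfies

$$q_{k+1}\ge d_{\eta_k}(q_k).\tag{7}$$

**Sampling one arm repeatedly.** Define $x_1=1-\pi_1(a^\circ)$ and $x_{k+1}=d_{\eta_k}(x_k)$. Let $E_k$ be the event that, in each phase before $k$, only $a^\circ$ is pulled and its mean reward is positive.

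In such a phase, (2) maximizes $\pi(a^\circ)$. The data-processing bound is attained by rescaling the other probabilities proportionally. Hence $\pi_k(a^\circ)=1-x_k$ on $E_k$. Writing $\gamma_j$ for the factors in (5), we have

$$\mathbb P(E_k)=\prod_{j<k}\gamma_j(1-x_j)^{\tau_j}>0.$$

If $\sum_k\tau_kx_k<\infty$, the infinite product is positive, so with positive probability only $a^\circ$ is ever pulled. Therefore

$$\sum_k\tau_kx_k<\infty\quad\Longrightarrow\quad\liminf_TR_T/T>0.\tag{8}$$

**Case 1.** Suppose $\sum_k\sqrt{\eta_k}<\infty$. Choose $k_0$ with $\sum_{k\ge k_0}\sqrt{\eta_k}\le\frac12\sqrt{1-x_1}$. On $E_{k_0}$ we have $q_{k_0}\ge1-x_1$. By (7) and Lemma 6(c), $q_k\ge(1-x_1)/4$ for all $k\ge k_0$ on this event. The regret is linear.

From now on assume $\sum_k\sqrt{\eta_k}=\infty$. Lemma 6(b) gives $D_{\eta_k}(x_k)\ge\sqrt{2\eta_k(1-x_1)}$, so $x_k\to0$.

**Case 2.** Suppose $\eta_k\ge c/k^2$ and $\log\tau_k=O(k)$. For large $k$,

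$$D_{\eta_k}(x_k)\ge\sqrt{\eta_k/x_k}\ge6/k,$$

so $x_k=O(k^{-6})$. Then $D_{\eta_k}(x_k)\ge\eta_k/x_k\ge ck^4$, and $x_{k+1}\le e^{-ck^4}$. Now (8) applies.

**General schedules.** Choose $k_0$ with $x_{k_0}\le1/8$. Define a second trajectory by $z_{k_0}=1/2$ and $z_{k+1}=d_{\eta_k}(z_k)$. On $E_{k_0}$, (7) and Lemma 6(a) give $q_k\ge z_k$ for all $k\ge k_0$. Let $k(t)$ be the phase containing round $t$. Since $z_k$ decreases,

$$R_T\ge cT\,z_{k(T)}\quad\text{for all large }T.$$

Suppose that for some $\varepsilon>0$ we had $R_T\le T^{1-\varepsilon}$ for all large $T$. Then $z_{k(t)}\le Ct^{-\varepsilon}$, and in particular $z_k\to0$.

We claim that for all $k\ge k_0$,

$$z_k^2/x_k\ge2\qquad\text{and}\qquad D_{\eta_k}(x_k)\ge\sqrt{2/z_k}\;D_{\eta_k}(z_k).\tag{9}$$

The first inequality holds at $k_0$. At any index, it implies the second by the monotonicity in Lemma 6(b). Since $z_k\le1/2$, the second gives $D_{\eta_k}(x_k)\ge2D_{\eta_k}(z_k)$, which means $z_{k+1}^2/x_{k+1}\ge z_k^2/x_k$. This proves (9) by induction.

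Because $z_k\to0$, (9) gives $D_{\eta_k}(x_k)\ge(2/\varepsilon)D_{\eta_k}(z_k)$ for all large $k$. Summing over $k$ yields $x_k\le Cz_k^{2/\varepsilon}$. Hence

$$\sum_k\tau_kx_k=\sum_tx_{k(t)}\le C\sum_tt^{-2}<\infty.$$

By (8) the regret is linear, a contradiction. As $R_T=O(T)$, the limit superior equals $1$. ∎

## C Proof of Proposition 2

Lemma 6(b) gives $d_\eta(x)\le xe^{-\eta}$.

(a) Ties have probability zero. After phase $k$, the arm with the lower estimate therefore has probability at most $e^{-k}$. For $k\ge2$, both arms are pulled in phase $k$ with probability at most $ke^{1-k}$. If only one arm is pulled, then $\hat\Delta_k\sim\mathcal N(\Delta/2,\sigma^2/k)$, whichever arm it is. Thus

$$\mathbb Eq_{k+1}\le e^{-k}+ke^{1-k}+e^{-k\Delta^2/(8\sigma^2)},$$

and $\sum_kk\,\mathbb Eq_k<\infty$.

(b) Let $\eta_k=1$, $x_1=1/2$, $x_{k+1}=d_1(x_k)$ and $\tau_k=\lceil k/x_k\rceil$. By Lemma 6(a), $\min(p_k,q_k)\ge x_k$, so $\tau_kp_kq_k\ge k/2$. Lemma 7(a) gives $\mathbb P(\hat\Delta_k\le0)\le C/(\Delta^2k)$. Consequently, for every $j$,

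$$\mathbb Eq_{k+j}\le e^{-j}+Cj/(\Delta^2k).$$

So $\mathbb Eq_k\to0$, and $R_T=o(T)$. ∎

## D Drift with constant parameters

**Lemma 8.** *There are absolute constants $J_0,c_1>0$ with the following property. Run TRPO on an instance in $\mathcal G$, from any $q_1\in(0,1)$, with constant parameters satisfying $\eta\tau\le1$ and $J:=\Delta\tau\ge J_0$. Then there is a stopping time $\zeta$ such that for every $K$,*

$$\mathbb E\sum_{k\le K,\ k<\zeta}Jq_k\le C\Big(\sqrt{\frac\tau\eta}\,\frac{q_1}{p_1}+\frac{J}{\sqrt\eta}\,q_1^{3/2}+K\Big),\tag{10}$$

$$\mathbb P(\zeta\le K)\le\frac CJ\Big(\frac{q_1}{p_1}+K\eta\Big).\tag{11}$$

*If $q_1=1/2$, then also*

$$\mathbb P(\zeta\le K)\le K\exp\big(-c_1\min(1,\Delta\sqrt\tau)/\sqrt\eta\big).\tag{12}$$

The regret of the first $K$ phases is at most the left side of (10) plus $KJ\,\mathbb P(\zeta\le K)$.

*Proof.* Let $M\ge\max(M_0,64)$ be a large absolute constant, fixed below. Put $J_0=4e^4M$ and $Y=\log(J/(4M))\ge4$. Write $y=\log(q/p)$ and $v=pq$, and let $\zeta=\min\{k:y_k>Y\}$.

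**Drift of the logit.** Suppose $|y|\le Y$. Then $v\ge e^{-Y}/4=M/J$, so $m=\tau v$ satisfies $\Delta m\ge M$ and $m\ge M/2$. Set $h=\sqrt{2\eta/v}$ and $\beta=\min(1,\Delta\sqrt m)$. From $h\le\sqrt{2/m}$ we get

$$h\le2\beta/\sqrt M\le1/4.\tag{13}$$

Let $X$ be the next increment of $y$. By Lemmas 6(e) and 7(b), for large $M$,

$$|X|\le2h,\qquad\mathbb EX\le-2c_0\beta h+h^2\le-c_0\beta h.\tag{14}$$

**A family of potentials.** Let $w>0$ satisfy $|(\log w)'|\le2$. Define

$$\chi(y)=\min\{1,(y+Y-1)_+\},\qquad F(y)=\int_{-\infty}^y\chi w.$$

For $|y|\le Y$ and $|t|\le2h$,

$$|F'(y+t)-F'(y)|\le Ch\,w(y)\big(\chi(y)+\mathbf 1\{y\le3-Y\}\big),$$

where $C$ does not depend on $M$. By (13) and (14), we can now fix $M$ so large that, for $|y|\le Y$,

$$\mathbb EF(y+X)-F(y)\le-\frac{c_0}2\chi w\beta h+Ch^2w\,\mathbf 1\{y\le3-Y\}.\tag{15}$$

If $y<-Y$, then Lemma 6(a) and (14) at $-Y$ show that the next logit is at most $1/2-Y$. In that case $F$ stays equal to $0$. Note also that $y\le3-Y$ implies $q\le1/2$ and $Jq\le4e^3M$.

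**Proof of (10).** Take

$$w=\sqrt{\tau/\eta}\;q+J\eta^{-1/2}q\sqrt v,$$

which satisfies $|(\log w)'|\le3/2$. We have $w\beta h\ge Jq$: use the second term of $w$ when $\beta=1$, and the first term otherwise. For $-Y\le y\le3-Y$,

$$h^2w=\frac{2q}{v}\big(\sqrt{\eta\tau}+J\sqrt{\eta v}\big)\le4\big(1+\sqrt{\Delta Jv}\big)\le C.$$

Wherever $\chi<1$ we have $Jq\le C$. Hence, for all $y\le Y$,

$$\frac{c_0}2Jq\le F(y)-\mathbb EF(y+X)+C.$$

Sum over the phases $k\le K$ with $k<\zeta$, and use $F\ge0$. Since $dq=v\,dy$,

$$F(y_1)\le\sqrt{\frac\tau\eta}\log\frac1{p_1}+\frac J{\sqrt\eta}\int_0^{q_1}\sqrt{\frac q{1-q}}\,dq\le\sqrt{\frac\tau\eta}\,\frac{q_1}{p_1}+\frac{2J}{\sqrt\eta}\,q_1^{3/2}.$$

This gives (10).

**Proof of (11).** Take $w=e^y$. For $y\le3-Y$ we have $h^2w=2\eta/p^2\le8\eta$. By (15),

$$\mathbb EF(y_{\zeta\wedge K})\le q_1/p_1+CK\eta.$$

For $y>Y$ we have $F(y)\ge e^Y-1\ge J/(8M)$. Markov's inequality gives (11).

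**Proof of (12).** For $y\in[0,2]$ we have $v\ge1/10$, so $h\le\sqrt{20\eta}$ and $\beta\ge\frac14\min(1,\Delta\sqrt\tau)$. Put $\theta=c_1\min(1,\Delta\sqrt\tau)/\sqrt\eta$. For small $c_1$, (14) and Hoeffding's lemma give

$$\mathbb Ee^{\theta X}\le\exp(-\theta c_0\beta h+2\theta^2h^2)\le1.$$

By optional stopping, a run started in $[0,1/2]$ exceeds $2$ before becoming negative with probability at most $e^{-\theta}$.

We have $y_1=0$. By Lemma 6(a) and (14), a step from a negative logit ends below $1/2$. So if $\zeta\le K$, such a crossing starts at one of the first $K$ phases. A union bound gives (12). ∎

## E Proof of Theorem 3

Let $L=\log T$, with $T$ large.

### E.1 Upper bound

Use the stated parameters and let $K=\lceil T/\tau\rceil$. If $J=\Delta\tau\le\max(J_0,2/c_1)$, then $R_T\le\Delta T\le CT/\tau$.

Otherwise Lemma 8 applies. The exponent in (12) has magnitude $c_1\min(\sqrt\tau,J)L\ge2L$, so $KJ\,\mathbb P(\zeta\le K)\le C$. By (10),

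$$R_T\le C\big(\tau L+\tau^{3/2}L+T/\tau\big).$$

In both cases $R_T\le CT^{3/5}L^{2/5}$.

### E.2 Lower bound

Fix $\eta$ and $\tau$. Let $R=\sup_{\mathcal G}R_T$ and $s=\min(1,\sqrt\eta)$. We may assume $R\le T^{5/8}$, since otherwise the bound holds.

**Step 1: leaving the uniform policy.** Take deterministic rewards $r(0)=-1$ and $r(1)=-1/2$. By Lemma 6(c), $q_k\ge1/8$ whenever $k-1\le1/\sqrt{8\eta}$. There are at least $1/(3s)$ such phases. Thus $R\ge\frac1{16}\min\{T,\tau/(3s)\}$, and so

$$\tau/s\le48R.\tag{16}$$

In particular $\tau\le T$, and $K:=\lfloor T/\tau\rfloor\ge T/(2\tau)$.

**Step 2: the cost per phase.** On the same instance, $q_k$ decreases if arm $0$ is pulled in phase $k$, and increases otherwise. Among the first $K$ phases, let

- $N_1$ count the decreases;
- $N_2$ count the increases from $q_k>1/2$;
- $N_3$ count the increases from $q_k\le1/2$.

Each pull of arm $0$ costs $1/2$, so $\mathbb EN_1\le2R$. Each phase with $q_k>1/2$ has expected cost at least $1/4$, so $\mathbb EN_2\le4R$.

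By Lemma 6(c), a decrease lowers $\sqrt{q_k}$ by at most $s$, and a phase counted by $N_3$ raises it by at least $s/7$. Since $\sqrt{q_k}\in(0,1)$, we get $N_3\le7N_1+7/s$. Together with (16), this gives $K=\mathbb E(N_1+N_2+N_3)\le CR$, that is,

$$\tau\ge cT/R.\tag{17}$$

From (16), (17) and $R\le T^{5/8}$ we obtain

$$s\ge\frac{cT}{R^2}\ge cT^{-1/4},\qquad Ks^2\ge\frac{Ts}{96R}\ge cT^{1/8},\qquad\frac s{\sqrt\tau}\ge\frac{c\sqrt T}{R^{3/2}}.\tag{18}$$

**Step 3: approaching the wrong boundary.** Put

$$b=\frac{\min(sL,1)}{4000},\qquad\Delta=\frac b{\sqrt\tau}.$$

Let arm $0$ pay $\Delta$ deterministically, and let arm $1$ have law $\mathcal N(2\Delta,1)$.

If arm $1$ is not pulled in phase $k$, then $\hat\Delta_k=-\Delta$. If it is pulled $i\ge1$ times, then $\hat\Delta_k$ is Gaussian with mean at most $2\Delta$ and variance $1/i$. So, given any past, $p_k$ increases with probability at most $\Phi(2\Delta\sqrt\tau)\le\frac12+b$, and otherwise it decreases.

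We claim that, from any state, the expected number of phases until $p_k\le s^2$ is at most $CLT^{1/16}/s^2$. This is trivial if $\eta\ge1$, so assume $\eta=s^2<1$. For $\ell<0$, define

$$\psi(\ell)=e^{\ell/2}-\sqrt{1-e^\ell},\qquad G(\ell)=-\int_\ell^0e^{-\lambda\psi(t)}\,dt,\qquad\lambda=\frac{112\,b}s.$$

The function $\psi$ is increasing and convex, with values in $[-1,1]$. Hence $G$ is increasing and concave, with $e^{-\lambda}\le G'\le e^\lambda$.

Consider a state $p>\eta$. Put $\ell=\log p$, $D=D_\eta(p)$ and $U=\log(u_\eta(p)/p)$. Lemma 6(b,d) gives $U+\eta\le D\le2$. We also have

$$\psi(\ell)-\psi(\ell-D)\ge s/7.$$

For $p\ge1/2$, this follows from Lemma 6(a,c) applied to $1-p$. For $p<1/2$, Lemma 6(b) gives $D\ge\sqrt{\eta/p}$, and then $\sqrt p\,(1-e^{-D/2})\ge s/3$ because $\eta/p<1$.

By convexity, $\psi(\ell)-\psi(\ell-t)\ge ts/(7D)$ for $0\le t\le D$. Since $\lambda s/14=8b$, it follows that

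$$G(\ell)-G(\ell-D)\ge G'(\ell)(1+8b)D,\qquad G(\ell+U)-G(\ell)\le G'(\ell)U.$$

As $b\le1/4$, we have $(\frac12-b)(1+8b)\ge\frac12+b$. The expected change of $G(\log p_k)$ is therefore at most

$$G'(\ell)\big(\tfrac12+b\big)(U-D)\le-e^{-\lambda}\eta/2.$$

Up to and including the hitting time, $\log p_k$ stays in $[\log\eta-2,0]$. Optional stopping bounds the expected hitting time by

$$2e^{2\lambda}\big(2+\log(1/\eta)\big)/\eta.$$

We have $2\lambda\le L/16$, and $\log(1/\eta)\le CL$ by (18). This proves the claim.

**Step 4: staying there.** Suppose $p\le s^2$, and put $z=s^2/p\ge1$. By Lemma 6(b), a decrease of $p$ replaces $z$ by at least $ze^z$. Hence $j=\lceil\log L\rceil+2$ consecutive decreases give $z\ge T^e$, and so $p\le1/(2T)$. These decreases occur with probability at least $4^{-j}\ge cL^{-2}$.

After each failed attempt, apply Step 3 again. The expected number of phases until $p_k\le1/(2T)$ is then at most $CL^3T^{1/16}/s^2$. By (18), this is at most $K/8$ for large $T$. So with probability at least $3/4$, such a policy is reached within $T/2$ rounds.

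A phase in which arm $1$ is not pulled lowers $p_k$ further. From that point, arm $1$ is therefore not pulled again by round $T$ with conditional probability at least $(1-\frac1{2T})^T\ge\frac12$. Consequently,

$$R\ge\frac3{16}\Delta T\ge\frac{cT\min(sL,1)}{\sqrt\tau}.$$

If $sL\ge1$, then (16) gives $R\ge cT/\sqrt R$, so $R\ge cT^{2/3}$. If $sL<1$, the last inequality in (18) gives $R^{5/2}\ge cT^{3/2}L$. In both cases $R\ge cT^{3/5}L^{2/5}$. ∎

## F Proof of Theorem 4

The lower bound is classical. Every algorithm has regret at least $\sqrt T/27$ on some two-armed unit-variance Gaussian instance with means in $[0,1]$ (Lattimore and Szepesvári, 2020, Theorem 15.2).

For the upper bound, note that there are at most $\tau$ phases. If $J=\Delta\tau<J_0$, the regret is at most $J_0\tau$. Assume $J\ge J_0$. For $k<n$ we have $d_{\eta_k}(x_k)=x_{k+1}$ and $D_{\eta_k}(x_k)=1/2$. Lemma 6(b) then gives $\eta_k\le x_k/4$. Also $n=O(\log\tau)$.

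**The bad arm loses probability quickly.** We have $q_k=x_k$ up to and including the first phase $j<n$ with $\hat\Delta_j\le0$, and up to $k=n$ if there is no such phase. By Lemma 7(a), a given $j$ is the first such phase with probability at most

$$\min\Big\{1,\frac C{\Delta^2\tau x_j}\Big\}\le\frac C{\Delta\sqrt{\tau x_j}}.$$

In that event, Lemma 6(c) gives $\sqrt{q_k}\le\sqrt{x_j}+\sum_{j\le i<n}\sqrt{\eta_i}\le C\sqrt{x_j}$ for $j<k\le n$. Summing over $j$,

$$\mathbb Eq_k\le x_k+\frac C{\Delta\sqrt\tau}\qquad(k\le n).$$

The first $n-1$ phases therefore cost at most $CJ+Cn\sqrt\tau\le C\tau$. Since $x_n\le1/\tau$, we also get

$$J\sqrt\tau\;\mathbb Eq_n^{3/2}\le C\tau.\tag{19}$$

**The good arm keeps enough probability.** Let $I$ be the first phase $k<n$ with $\hat\Delta_k>0$, and let $I=n$ if there is none. Lemma 6(a) gives $x_k\le p_k\le1/2$ for $k\le I$. We claim that

$$p_n\ge cx_I.\tag{20}$$

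This is clear if $I=n$. Otherwise $p_{I+1}\ge x_I$. Define $z_{I+1}=x_I$ and $z_{k+1}=d_{\eta_k}(z_k)$, so that $p_k\ge z_k$ for $I<k\le n$. Let $\rho_k=\log(z_k/x_k)$, so that $\rho_{I+1}=1/2$. Whenever $k<n$ and $\rho_k\ge1/2$, the monotonicity in Lemma 6(b) gives

$$D_{\eta_k}(z_k)\le\tfrac12e^{-\rho_k/2},\qquad\rho_{k+1}=\rho_k+\tfrac12-D_{\eta_k}(z_k)\ge\rho_k+\tfrac1{10}.$$

Thus $\sum_{I<k<n}D_{\eta_k}(z_k)\le C$, which proves (20).

Let $j_*$ be the smaller of $n$ and the first index $k$ with $Jx_k<2M_0$. If $k<j_*$ and $I\ge k$, then $\Delta\tau p_kq_k\ge M_0$. By Lemma 7(b), $I=k$ then has conditional probability at least $1/2$. Hence $\mathbb P(I\wedge j_*\ge k)\le2^{1-k}$.

By (20) and the definition of $j_*$, we have $\min(1/p_n,J)\le C/x_{I\wedge j_*}$. Since $\sqrt e<2$,

$$\mathbb E\min(1/p_n,J)\le C\sum_{k\ge1}2^{-k}e^{k/2}\le C.\tag{21}$$

**The remaining phases.** Condition on $q_n$ and apply (10) and (11) with $\eta=1/\tau$ and $K=\tau$. The remaining regret is at most $C\tau/p_n+CJ\sqrt\tau\,q_n^{3/2}$. It is also trivially at most $\tau J$. It is therefore at most

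$$C\tau\min(1/p_n,J)+CJ\sqrt\tau\,q_n^{3/2}.$$

By (19) and (21), this has expectation $O(\tau)=O(\sqrt T)$. ∎

## G Proof of Proposition 5

Under (3), the odds $o_k=q_k/p_k$ satisfy $o_1=1$, $o_{k+1}=o_ke^{-\alpha_k\hat\Delta_k}$ and $q_k\le o_k$. Write $\mathbb E_k$ for expectation given the history before phase $k$.

(a) Let $\tau=\lceil\sqrt T\rceil$, $J=\Delta\tau$ and $m=\tau p_kq_k$. Condition on the pull counts, and let $N$ be the smaller one. By subgaussianity, the conditional mean of $e^{-\hat\Delta_k}$ is always at most $e^3$. If $N\ge m/2$, it is at most $e^{-\Delta+1/N}\le e^{-\Delta}+4/m$. By (6) and $\Delta\le2$, there is an absolute constant $C_1$ with

$$\mathbb E_ke^{-\hat\Delta_k}\le1-\Delta/3+C_1/m.$$

We have $o_k/m=(1+o_k)^2/\tau\le2(1+o_k^2)/\tau$. Let $\zeta$ be the first $k$ with $o_k>J/(12C_1)$. For $k<\zeta$,

$$\mathbb E_ko_{k+1}\le o_k-\Delta o_k/6+2C_1/\tau.$$

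There are at most $\tau$ phases. Summing over them gives

$$\frac\Delta6\,\mathbb E\sum_{k\le\tau,\ k<\zeta}o_k+\frac J{12C_1}\,\mathbb P(\zeta\le\tau)\le1+2C_1.$$

Therefore

$$R_T\le J\,\mathbb E\sum_{k\le\tau,\,k<\zeta}o_k+\tau J\,\mathbb P(\zeta\le\tau)\le C\tau.$$

(b) Here $|\hat\Delta_k|\le1$, so $|\log o_k|\le\frac12(1+\log k)$ and $\min(p_k,q_k)\ge1/(4\sqrt k)$. Some arm goes unpulled in phase $k$ with conditional probability at most $2e^{-\sqrt k/4}$. Hence $\mathbb E_k\hat\Delta_k\ge\Delta-4e^{-\sqrt k/4}$. Using $e^{-z}\le1-z+z^2$ for $|z|\le1$,

$$\mathbb E_ko_{k+1}\le o_k\Big(1-\frac\Delta{2k}+\frac{2e^{-\sqrt k/4}}k+\frac1{4k^2}\Big).$$

It follows that $\mathbb Eo_k\le Ck^{-\Delta/2}$. There are at most $\lceil\sqrt{2T}\rceil$ phases, so

$$R_T\le C\Delta\sum_{k\le\lceil\sqrt{2T}\rceil}k^{1-\Delta/2}\le CT^{1-\Delta/4}.\qquad∎$$
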